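# Partition inequalities for Steiner forests have integrality gap less than two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design of a minimum-cost network that connects prescribed pairs of nodes, the Steiner forest problem. The linear program given by the partition inequalities, with one variable per edge, is shown to have integrality gap at most $2-\varepsilon$ for an absolute constant $\varepsilon>0$. This holds for all graphs, all sets of pairs, and all nonnegative costs. A gap below two was recently established for a stronger relaxation, which uses a directed copy of the graph for every node, and our theorem implies this fact. Our constant $\varepsilon$ is very small, and no polynomial-time rounding procedure is claimed.

## 1. Introduction

A communication network often serves several groups of offices. Each group must be connected, and different groups may share links. A proposed design is usually judged against a lower bound from a linear program, so it matters which inequalities give good bounds.

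Grötschel and Monma [8] gave a general integer programming model for such problems. When its edge requirements are 0 or 1 and there are no node requirements, it is the Steiner forest problem. The cut inequalities of the model then have integrality gap exactly two [1], [7]. For Steiner trees, Grötschel and Monma strengthened the cut inequalities to partition inequalities, determined which of these define facets, and suggested that they form a good relaxation; see also [5]. We ask whether partition inequalities improve the factor two for *arbitrary* 0/1 requirements, and we show that they do.

The closest earlier work concerns directed formulations. Byrka, Grandoni, and Traub [3] proved that the bidirected cut relaxation for Steiner trees has gap below two, and Paschmanns and Traub [15] improved the bound. A version for forests, Forest-BCR, was studied in [4]. Lu and An [14] recently bounded its gap by $2-10^{-80}$, and the independent paper [17] gives $2-1/115000$. Forest-BCR implies the partition inequalities and can be stronger by a factor $16/15$ (see § 2), so these bounds do not carry over. Our result shows that orientations, roots, and additional variables are not needed to get below two.

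Several ideas in the proof come from earlier work. Moats are from [1], [7]. Ahmadi et al. [2] and Gupta and Traub [10] let satisfied moats keep growing, and they single out pairs of moats that need only each other. Improving a tree first and then enlarging its moats is the plan of [3]. Our improvement step is a form of loss contraction [16], and the random ordering of balls is from [11].

In § 2 we state the theorem and its consequences, and § 3 collects tools. In §§ 4 and 5 the demands are removed one group at a time, each group at a stated price. Section 6 shows that if the gap is close to two, then the radii of these groups are negligible compared with their total cost. In § 7 we show that the prices can then be lowered by a constant factor.

## 2. The model and the main theorem

Let $G=(V,E)$ be a graph with costs $c\ge 0$. A set of pairs of distinct nodes, the *demands*, is given, and their ends are the *terminals*. A *Steiner forest* is an edge set connecting the two ends of every demand. A set is *open* if it contains exactly one end of some demand, and *closed* otherwise.

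For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges joining different parts. The demands define a graph whose nodes are the parts. Let $\operatorname{rk}(\mathcal P)$ be the number of parts minus the number of components of this graph. Every Steiner forest satisfies the *partition inequalities*

$$x(\delta(\mathcal P))\ge \operatorname{rk}(\mathcal P)\quad\text{for all }\mathcal P,\qquad x\ge 0. \tag{2.1}$$

The system depends only on which nodes must be connected, not on the list of pairs expressing this. For Steiner trees it is equivalent to system (5.5) of [8] without the bounds $x\le1$, which we do not need.

**Theorem 2.2.** *There is an absolute constant $\varepsilon>0$ such that, for every graph, every set of demands, every $c\ge0$, and every solution $x$ of (2.1), some Steiner forest costs at most $(2-\varepsilon)c^Tx$.*

We make no algorithmic claim. Separation of partition inequalities is NP-hard already for Steiner trees [9].

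Forest-BCR has, for each node $r$, capacities $x^r\ge0$ on both orientations of every edge and a number $z^r_P\ge0$ for each demand $P$. It requires $\sum_r z_P^r=1$, and $x^r(\delta^+(B))\ge z^r_P$ whenever $r\notin B$ and $B$ meets $P$.

**Corollary 2.3.** (a) *If capacities $u\geq 0$ satisfy $u(\delta(\mathcal P))\ge k\operatorname{rk}(\mathcal P)$ for all $\mathcal P$, then Steiner forests can be packed fractionally into $u$ with total weight $k/(2-\varepsilon)$.*

(b) *Forest-BCR has integrality gap at most $2-\varepsilon$.*

*Proof.* Part (a) follows by linear programming duality. For (b), fix $\mathcal P$ and choose $\operatorname{rk}(\mathcal P)$ demands forming a forest on the parts. Given $r$, root this forest so as to assign to these demands distinct parts that they meet and that avoid $r$. Add the corresponding constraints and sum over $r$. This shows that the total edge capacities satisfy (2.1). □

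In particular, the lower bound $3/2$ of [4] also applies to the gap of (2.1).

*Example* 2.4. Take a hexagon $a,C,b,A,c,B$ together with the triangle $ABC$, unit costs, and demands $ab$ and $bc$. The values $1/2$ on the hexagon and $1/4$ on the triangle satisfy (2.1) and cost $15/4$.

Forest-BCR has value at least 4. To see this, let $N_v$ consist of $v$ and its neighbors. If $r$ is a terminal, take $\{v\}$ and $N_v$ for the other two terminals. Otherwise take the three terminal singletons and $N_v$ for the terminal $v$ not adjacent to $r$. No arc leaves two of these four sets, so $x^r$ costs at least $2(z^r_{ab}+z^r_{bc})$.

## 3. Regions, moats, and paths

In proving Theorem 2.2 we may assume that $x$ is rational, that $G$ is connected, and, by contraction, that $c>0$. Subdividing edges, contracting node sets, changing costs, and dropping demands all preserve (2.1).

We view an edge $e$ as a segment of *length* $c_e$ and *width* $x_e$. We subdivide whenever convenient, allowing pieces of length zero. A *region* $Z$ is a node set of a subdivision, together with the edges it spans. Its *ports* are the edges leaving it. A port is *located* at its end in $Z$, which we take to be a subdivision node.

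Write $\partial Z$ for the total width of the ports, $\operatorname{vol}Z$ for the sum of length times width in $Z$, and $d_Z$ for distance inside $Z$. An open region has $\partial Z\ge1$.

The *height* $h(p)$ of a point is its distance from the nearest terminal. The *moats at time $t$* are the components of $\{h\le t\}$, and their terminal sets are the *clusters*. Two terminals are in one cluster exactly when a chain of terminals with steps at most $2t$ joins them. This description defines clusters for any distance function on the terminals.

Let $b(u,v)$ be twice the first time at which $u$ and $v$ share a cluster. It is an ultrametric, and $b\le d$. If there are $a(t)$ clusters at time $t$, a minimum spanning tree on the terminals has length

$$\operatorname{mst}=2\int_0^\infty(a(t)-1)\,dt. \tag{3.1}$$

Hence identifying two terminals lowers mst by their $b$-value. Identifying three lowers it by the largest plus the smallest of their three $b$-values. Since $h$ has slope $\pm1$ along edges, volumes are obtained by integrating the port widths of moats over time.

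**Lemma 3.2.** *Let $B_1,\dots,B_k$ be regions. Suppose that for each $i$ some demand has one end in $B_i\setminus\bigcup_{j<i}B_j$ and the other outside $\bigcup_{j\le i}B_j$. Then the edges that, for some $i$, are ports of $B_i$ located outside $\bigcup_{j<i}B_j$ have total width at least $k$.*

*Proof.* Apply (2.1) to the sets $B_i\setminus\bigcup_{j<i}B_j$ followed by the remainder. Every part but the last has a demand to a later part, so the rank is $k$. □

A *packing* is a collection of paths with positive widths whose total on each edge $e$ is at most $x_e$. We use the locking theorem of Karzanov and Lomonosov [12], [13]; see also [6]. The following form results by scaling $x$ to even integers.

**Theorem 3.3.** *Let $T$ be a set of nodes and $\mathcal L$ a laminar family of subsets of $T$. There is a packing of paths, with distinct ends in $T$ and no inner node in $T$, such that for each $C\in\mathcal L$ the paths with exactly one end in $C$ have total width equal to the minimum width of a cut separating $C$ from $T\setminus C$.*

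## 4. Reductions

Put

$$\theta=10^{-2},\qquad \alpha=10^{-4},\qquad \lambda=\tfrac65,\qquad \omega=\frac{1-\theta+\alpha}{1+\theta-\alpha}<1 .$$

Choose further constants

$$1\gg\eta\gg\xi\gg\nu\gg\gamma\gg\varphi\gg\rho\gg\varepsilon>0,$$

each sufficiently small in terms of its predecessors, with $K=1/\eta$ an integer. All constants in $O(\cdot)$ are absolute.

Nodes will carry weights $W(v)\ge 0$, initially zero, and subdivision nodes always have weight zero. The *charge* of a subgraph $F$ is

$$\hat c(F)=c(F)+\sum_vW(v)(\deg_F v-2)^+ .$$

We maintain $W(v)\le\omega h(v)$.

**Lemma 4.1.** *Let $F$ be a connected subgraph and $P$ a path ending in $F$. The first point of $P$ can be joined to $F$ along $P$ at an additional charge of at most*

(a) *$c(P)$, if $P$ ends at a terminal;*

(b) *$(1+\omega)c(P)$, if $P$ starts at a terminal.*

*Proof.* Follow $P$ to its first node $v$ in $F$. Besides length, we pay at most $W(v)$. In (a), the unused part of $P$ has length at least $h(v)$. In (b), the used part does. □

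Consider a connected region $Z$ whose terminal set $D$ is nonempty and closed. A *reduction* of $Z$ consists of lengths $\ell_q\ge0$ for its ports, a weight $W_0$, and a *price* $p$ with the following property. For every set $Q$ of ports, some connected subgraph of $Z$ contains $D$ and the locations of $Q$, and has charge at most

$$p+\sum_{q\in Q}\ell_q+W_0(|Q|-2)^+. \tag{4.2}$$

To perform the reduction, we contract $Z$ to a node of weight $W_0$, lengthen each port $q$ by $\ell_q$, and drop the demands in $D$. We then suppress subdivision nodes, so that every remaining edge is an original edge with a new length.

By (4.2), the minimum charge of a Steiner forest before the reduction is at most $p$ plus the minimum afterwards. The *added volume* and the *gain* are

$$A=\sum_qx_q\ell_q,\qquad g=\operatorname{vol}Z-A-p/2 .$$

The *surplus* of a cluster with moat $M$ is $e=\partial M-1$. For a union $D$ of clusters of time $\tau$, let $Y$, $U$, and $S$ be the integrals over $[0,\tau]$ of, respectively, the number of clusters in $D$, the number of closed clusters in $D$, and the total surplus of the clusters in $D$. The moats of $D$ at time $\tau$ have volume $Y+S$.

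We use two kinds of reduction.

**Moat reductions.** Let $D$ be a closed cluster at time $\tau$, with moat $M$. A minimum spanning tree on $D$ has length $m=2(Y-\tau)$ and is realized by paths in $M$. Call a port *cheap* if it can be connected with all of $D$ inside $M$ at charge at most $m+(1-2\alpha)\tau$.

Take $Z=M$. Let $\ell_q=(\theta-\alpha)\tau$ for cheap ports and $\ell_q=\theta\tau$ for the others, and put

$$W_0=(1-\theta+\alpha)\tau,\qquad p=m+2(1-\theta)\tau .$$

By Lemma 4.1(a), charge $m+|Q|\tau$ suffices for any $Q$, and $2\alpha\tau$ less suffices if $Q$ contains a cheap port. This gives (4.2). The gain is

$$g=S+\theta\tau-A. \tag{4.3}$$

**Cut reductions.** A region $Z$ is *based at time $\tau$* if

- it contains between 1 and $K$ moats of time $\tau$, whose ports have total width at most $2K$;
- it contains no other terminal and lies in $\{h\le2\tau\}$.

Let $v(Z)$ be its volume outside these moats. If $Z$ is connected and $\partial Z<1$, its terminal set $D$ is closed. Take $\ell_q=d_Z(q,D)$ and $W_0=0$, and let $p$ be the length of a minimum spanning tree of $(D,d_Z)$. Lemma 4.1(a) gives (4.2). We call this a *cut reduction at time $\tau$* provided that

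$$g\ge S+\gamma\Lambda,\qquad\text{where }\Lambda=v(Z)+A+\tau. \tag{4.4}$$

Note that $g-S=v(Z)+Y-A-p/2$. For moat reductions we put $\Lambda=0$.

Neither kind of reduction lowers the height of a node outside $Z$. Consider a route from such a node $w$ through the new node to a terminal. In a moat reduction, it reaches a point of height $\tau$ and later travels at least $\tau$. In a cut reduction, its part up to the new node has length at least $d(w,D)$.

The new node has height at least $(1+\theta-\alpha)\tau$ in the first case and more than $2\tau$ in the second. So it is at least as high as every node it replaces, and $W\le\omega h$ is preserved.

**Lemma 4.5.** *Let $Z$ be based at time $\tau$, with $\partial Z\le1-\nu$. Suppose that $v(Z)\le10K\tau$, or that every point of $Z$ is within $d_Z$-distance $2\tau$ of a terminal. Then there is a cut reduction at time $\tau$.*

*Proof.* Under the second hypothesis, pass to a component of $Z$, containing $n$ moats, say. Then $A\le2\tau$ and $p\le2(Y-n\tau)+4(n-1)\tau$, so $g-S\ge v(Z)-n\tau$. This gives (4.4) if $v(Z)>10K\tau$. We may therefore assume $v(Z)\le10K\tau$.

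For a nonempty set $I$ of the moats in $Z$, let $\kappa(I)$ be the least $\partial Z'$ over regions $Z'\subseteq Z$ that contain these moats and avoid the other moats in $Z$. Choose $I$ minimal with

$$\Delta:=1-\kappa(I)\ge\nu(2K)^{|I|-K}.$$

Its nonempty proper subsets have $\kappa>1-\Delta/(2K)$. Take $Z'$ attaining $\kappa(I)$ and discard its components without terminals. Then $Z'$ is connected, since otherwise $\partial Z'>1$.

Form clusters with respect to $d_{Z'}$, and let $T\ge\tau$ be the first time from $\tau$ on at which there is only one. Contract each moat of $I$, and also the complement of $Z'$. Apply Theorem 3.3 to the resulting nodes and the clusters of times in $[\tau,T]$.

The paths to the complement have total width $1-\Delta$ and saturate all ports. Their volume is therefore at least $A-(1-\Delta)\tau$. A path between moats that merge at time $t$ has length at least $2(t-\tau)$. So the remaining paths have volume at least

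$$\int_\tau^T\Bigl(a(t)\bigl(1-\tfrac{\Delta}{2K}\bigr)-(1-\Delta)\Bigr)dt\ \ge\ \int_\tau^T(a(t)-1)\,dt=\tfrac p2-Y+\tau .$$

Hence $g-S\ge\Delta\tau$ for $Z'$. As $\Lambda\le22K\tau$, (4.4) holds. □

## 5. Choosing a reduction

A closed moat, or its cluster, is *split* if the moat can be partitioned into open regions $B_1,\dots,B_k$, its *cells*, with $\sum_i\partial B_i\le k+\xi$. We will see in § 6 that the volume added at a split moat can be partly recovered. The following bookkeeping anticipates this.

For a union $D$ of clusters of time $\tau$, let $J$ be the integral over $[0,\tau]$ of $\sum\partial M$, the sum being over the closed unsplit moats in $D$. The *balance* of $D$ is

$$\Phi=S+\rho\,(\eta Y-10^{-5}U-J).$$

Thus each cluster contributes to the balance at the rate

$$r=e+\rho\eta-10^{-5}\rho\,[\text{closed}]-\rho(1+e)\,[\text{closed and unsplit}].$$

For a moat reduction, let $A^*=A$ if the moat is split and $A^*=0$ otherwise. A closed cluster is *admissible* at time $\tau$ if $e\le\varphi$ and

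$$\Phi+\theta\tau-A+\rho A^*\ge10^{-5}\rho\tau. \tag{5.1}$$

A time $t$ is *sound* if

- every cluster has $e\ge0$ and $r\ge\rho\eta+e/10$;
- every closed unsplit cluster with $e\le\varphi$ has $\Phi>1.25\rho\theta t$.

Small times are sound and have no closed cluster. Large times are unsound, since then $e=-1$. Let $t^*$ be the first time that is unsound or has an admissible cluster.

Such a first time exists, because both conditions pass to limits from the right. Indeed, just after any time $t$, the moats only acquire short stubs at their ports. Surpluses and splitness are unchanged, $\Phi$ varies continuously, and a port that is cheap just after $t$ is cheap at $t$.

**Proposition 5.2.** *If there is no cut reduction at a time at most $t^*$, then some cluster is admissible at time $t^*$.*

*Proof.* Suppose not, and write $\tau=t^*$. All earlier times are sound, so up to time $\tau$ every balance satisfies $\Phi\ge\rho\eta Y+S/10\geq 0$.

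Consider a closed cluster at a time $t\le\tau$, and put $y=\Phi/(\rho\theta t)$. If $e\le\varphi$, then (5.1) fails. Since $A\le(1+e)\theta t$, this gives $e>\rho(y-0.001)$, and even $e>\rho(y+0.999)$ if the cluster is split. Therefore

$$r\ge\begin{cases}3\rho&\text{if }e>\varphi,\\ \rho(y+0.99)&\text{if }e\le\varphi\text{ and the cluster is split},\\ 0.24\rho&\text{if }e\le\varphi,\text{ it is unsplit, and }y>1.25.\end{cases} \tag{5.3}$$

In each of these cases we also have $e\ge0$ and $r\ge\rho\eta+e/10$.

As $\tau$ is unsound, there is thus a closed unsplit cluster $D$ at time $\tau$ with $e\le\varphi$ and $y\le1.25$. We show that its moat $M$ is split after all.

The bound on $\Phi$ gives $Y\le K\tau/2$ and $S\le\rho\tau$. So we can choose $t_0\in[0.99049\tau,\,0.9905\tau]$ at which $D$ has at most $K$ moats, with total port width at most $2K$. Call these moats the *bases*. The failure of (5.1) gives $A>(1-\rho)\theta\tau$. Hence the cheap ports of $M$ have total width less than $\nu$, and some port is not cheap.

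*Step 1: Cores.* Put $\zeta=10^{-6}/K$. Consider the open subsets of $D$ that are clusters during a subinterval of $[t_0,\tau]$ of length at least $\zeta\tau$. Call the maximal ones *cores*. We claim that they partition $D$.

Otherwise the cluster of some terminal is open for at most $K\zeta\tau$ time in $[t_0,\tau]$, and so is closed for at least $0.949\,\theta\tau$. Follow the nondecreasing quantity $z=\Phi/(\rho\theta\tau)$ for this cluster, measuring its closed time in units of $\theta\tau$.

While $z\le1.238$, we have $z\le y<1.25$. By soundness and (5.3), $z$ then grows at rate at least $z+0.99$. So it reaches $1.238$ within $\ln(2.228/0.99)<0.82$ units. Afterwards it grows at rate at least $0.24$. It therefore ends above $1.25$, a contradiction.

*Step 2: Paths.* Contract each base, and also the complement of $M$. Apply Theorem 3.3 to the resulting nodes and the clusters $C\subseteq D$ of times in $[t_0,\tau]$. Let $\kappa(C)$ be the corresponding minimum cut width.

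Lemma 4.5 at time $t_0$ gives $\kappa(C)>1-\nu$. Also $\kappa(C)\le1+e$ throughout the life of $C$ in $[t_0,\tau]$. In particular, a core has $\kappa(C)\le1+\rho/\zeta$.

Extend each path by length $t_0$ inside each base at which it ends, so that it ends at terminals. A *leg* joins a terminal to a port of $M$; write its length as $\tau+\sigma$. A *cross path* joins terminals $u$ and $v$; write its length as $b(u,v)+\sigma$. In both cases $\sigma\ge0$.

The sum of width times $\sigma$ over all paths, plus the unused volume of $M$ outside the bases, equals

$$\int_{t_0}^{\tau}\sum_C\bigl(1+e(C,t)-\kappa(C)\bigr)\,dt\le K\nu\tau. \tag{5.4}$$

A path is *bad* if $\sigma>10^{-4}\tau$ or if it is a leg to a cheap port, and *good* otherwise. Outside the bases, the bad paths and the unused width together have volume $O(K\nu\tau)$.

We claim that no good path comes within $d_M$-distance $(1+\zeta)\tau$ of a terminal $w$ lying outside the bases at its ends. Otherwise take the path, attach $w$ by Lemma 4.1(b), and attach the remaining terminals by Lemma 4.1(a).

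The last step costs at most $m-2t_0$ for a leg and at most $m-b(u,v)-2t_0$ for a cross path. Moreover,

$$10^{-4}\tau+(1+\omega)(1+\zeta)\tau<1.9805\,\tau<2t_0-2\alpha\tau .$$

So the port of the leg would be cheap. For a cross path, $D$ would be connected at charge at most $m-2\alpha\tau$, and every port would be cheap. Both are impossible.

*Step 3: Cells.* Let $C_1,\dots,C_k$ be the cores. Choose $s_1,\dots,s_k$ independently and uniformly in $[0,\zeta\tau]$. Put a point $p\in M$ in the cell $B_i$ for which $d_M(p,C_i)+s_i$ is least.

Distinct cores are at distance at least $2(t_0+\zeta\tau)$. So each base lies in the cell of its own core, and the cells are open. Along any edge, the expected number of changes of cell is at most $K^2/(\zeta\tau)$ per unit length.

By Step 2, a good path meets only the cells of its ends. It has no change of cell unless it joins different cores $C_i$ and $C_j$. In that case its length exceeds $d_M(C_i,C_j)$ by at most $\sigma$. The function $d_M(\cdot,C_i)-d_M(\cdot,C_j)$ therefore has total decrease at most $\sigma$ along it, and the expected number of changes is at most $1+2\sigma/(\zeta\tau)$.

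Let $\chi$ be the total width of the paths between different cores. Then $\sum_i\kappa(C_i)=\kappa(D)+2\chi$. Using (5.4),

$$\mathbb E\sum_i\partial B_i\le\partial M+2\chi+O(K^3\nu/\zeta)\le k+K\rho/\zeta+\nu+\varphi+O(K^3\nu/\zeta)\le k+\xi .$$

Thus $M$ is split, a contradiction. □

We now fix the rule. If there are cut reductions at times at most $t^*$, perform one of them whose time is less than $\lambda$ times the infimum of these times. (The infimum is positive, since a single terminal is open.) Otherwise perform an admissible moat reduction at time $t^*$.

For the chosen time $\tau$, the following holds:

$$\text{all times before }\tau\text{ are sound, and there is no cut reduction at a time }\le\tau/\lambda. \tag{5.5}$$

We then start again from time zero in the reduced graph, and repeat until no demand remains.

## 6. Summing over the reductions

Index the reductions by their terminal sets $D$. From now on $Y,U,S,J,\Lambda$ denote the sums of $Y_D,U_D,S_D,J_D,\Lambda_D$ over all reductions. Let $X=c^Tx$, and let $X_0$ be the volume left at the end. Then

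$$\mathrm{OPT}\le\sum_D p_D,\qquad X=X_0+\sum_D\bigl(g_D+p_D/2\bigr).$$

Suppose, for a contradiction, that $\mathrm{OPT}>(2-\varepsilon)X$. It follows that

$$X_0+\sum_D g_D\le\varepsilon X. \tag{6.1}$$

A moat reduction has $g_D\ge S_D-\varphi\tau_D$, and always $\tau_D\le Y_D$. With (4.4), this gives $X_0+S+\gamma\Lambda\le\varepsilon X+\varphi Y$. Also $X\le X_0+Y+S+\Lambda$. Hence

$$X\le2Y,\qquad S+\Lambda\le\xi Y,\qquad \sum_Dp_D\le2X+2\varphi Y. \tag{6.2}$$

**Marks.** When a split moat $D$ is reduced, we *mark* the added segments with $D$. We are free to decide where on an edge an added segment lies. In every reduction, we keep the surviving marks at a contracted end of an edge next to the new node, in their old order, and insert the added segment directly after them.

At any end of an edge, successive marked segments come from nested moat reductions. Since heights never decrease, the times of these reductions grow by a factor of at least $1+\theta-\alpha$. Summing a geometric series, we see that the surviving marks of $D$ always lie within distance $2\tau_D$ of the node containing $D$.

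A marked point is *swept at time $t$* by a later reduction $D'$ if it lies at height $t<\tau_{D'}$ in the moats of $D'$. With finitely many exceptions, it is then at a port of a moat of time $t$. Let $\Omega$ be the volume of the marked points for which this moat is open or split.

**Lemma 6.3.** $\Omega\le\eta Y$.

*Proof.* Suppose a mark of $D$ is swept at time $t$ by $D'$. If $t\le\tau_{D'}-4\tau_D$, then all surviving marks of $D$ have heights within $4\tau_D$ of $t$, and all of them disappear in this reduction. So the times of such sweeps, together with all times up to $8K\tau_D$, lie in a set $T_D$ of measure at most $(8K+8)\tau_D$.

A sweep with $t\notin T_D$ has $t>(1-\eta/2)\tau_{D'}$. The number of clusters is nonincreasing in time, so these sweeps have total volume at most $\eta Y/2+S$.

Now fix $t$. Let $\Omega(t)$ be the width of the points counted in $\Omega$ that are swept at time $t$ and whose mark $D$ has $t\in T_D$. Each reduction $D$ supplies two families of regions, possibly empty:

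1. if $t<\tau_D$, its open moats of time $t$ and the cells of its split moats of time $t$;
2. if $D$ is a split moat reduction and $t\in T_D$, the cells of its final moat.

The members of a family are disjoint and open, and every demand leaving a member ends in another member. Using a spanning forest, color each family with two colors so that every member has a demand to the other color. Independently for each $D$, choose one of the two families and one of the two colors uniformly at random.

Regard the chosen regions as node sets of the original graph, listed in the order of the reductions. A region contains no terminal of a later reduction, so Lemma 3.2 applies. Let $n_f$ be the number of ports of chosen regions that lie on the original edge $f$. The lemma gives

$$\sum_{B\text{ chosen}}(\partial B-1)\ \ge\ \sum_fx_f(n_f-1)^+ .$$

A point counted in $\Omega(t)$ is at a port of a region in a first family. The same edge carries a port of a region in the second family of the earlier reduction that marked the point. Both regions are chosen with probability $1/16$. If this happens for $j\geq 1$ points on $f$, then $n_f\ge j+1$.

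Each region is chosen with probability $1/4$. Taking expectations, we obtain $\Omega(t)\le4\sum(\partial B-1)$, the sum being over all regions supplied. Integration yields

$$\Omega\le\eta Y/2+S+4\Bigl(S+\xi U+\xi(8K+8)\sum_D\tau_D\Bigr)\le\eta Y.\qquad\square$$

**Corollary 6.4.** $U+\sum_D\tau_D=O(\eta)Y$.

*Proof.* By (4.3) and (5.1), a moat reduction has

$$g_D\ge\rho\bigl(10^{-5}(U_D+\tau_D)-\eta Y_D+J_D-A_D^*\bigr).$$

By (4.4) and $\Phi\ge0$, a cut reduction satisfies the same inequality with $+\Lambda_D$ in place of $-A^*_D$.

Every marked point survives to the end, is swept, or disappears outside the moats of a cut reduction. Hence $\sum A^*_D\le X_0+J+\Omega+\Lambda$. Summing and using (6.1), we get

$$\varepsilon X\ge\rho\Bigl(10^{-5}\bigl(U+\sum_D\tau_D\bigr)-2\eta Y\Bigr).$$

Since $X\le2Y$, the claim follows. □

## 7. Lowering the prices

We begin with a lemma that involves no demands.

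**Lemma 7.1.** *Let $H$ be a connected graph with lengths, widths, and terminals. There is a distance function $d'\le d_H$, with associated $b'$ and $\operatorname{mst}'$, such that the following hold.*

(a) *Some tree in $H$ containing all terminals has length at most $\operatorname{mst}'+\frac34(\operatorname{mst}-\operatorname{mst}')$.*

(b) *For a $d'$-cluster $C$ at time $t$, let $B_C=\{p:d_H(p,C)\le\lambda t\}$. No point lies in three of the balls of one time.*

(c) *For any packing of paths between terminals, let $\beta$ be the sum of width times $b'(u,v)$, where $u,v$ are the ends of the path. Then*

$$\int_0^\infty\sum_C\partial B_C\,dt\le\beta+7(\operatorname{vol}H-\beta).$$

*Proof.* As long as identifying a node $p$ with a terminal $w$ lowers mst by more than $\frac43d(p,w)$, identify them and buy a shortest path between them. Let $d'$ be the final distance function. This gives (a).

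When the procedure stops, all terminals $u,v,w$ and all nodes $p$ satisfy

$$d'(p,u)+d'(p,v)+\tfrac43d'(p,w)\ge b'_{\max}+b'_{\min}, \tag{7.2}$$

where the right side refers to the three $b'$-values among $u,v,w$. The left side is concave along edges, so (7.2) holds for all points $p$.

Suppose $t_1\le t_2\le t_3$, and let $u_1,u_2,u_3$ be terminals with $d_H(p,u_i)\le\lambda t_i$ and $b'(u_i,u_j)>2t_j$ for $i<j$. Then (7.2) gives $\lambda(t_3+t_2+\frac43t_1)>2t_3+2t_2$, which is false. This proves (b).

It also shows that each point $p$ has at most two pairs $(C,t)$ with $d_H(p,C)=\lambda t$. A point with two such pairs lies in the set $L$ of points that have two *witnesses*, meaning distinct terminals $w,w'$ with

$$d'(p,w),\ d'(p,w')\le\lambda b'(w,w')/2 .$$

The integral in (c) is therefore at most $(\operatorname{vol}H+\operatorname{vol}L)/\lambda$.

Consider a path from $u$ to $v$ of length $b+\sigma$, where $b=b'(u,v)$. Let $N_u=\{w:b'(u,w)<b\}$, and let $p\in L$ lie on the path. There are two cases.

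- Both witnesses lie in $N_u$. One of them, say $w$, has $b'(u,w)\ge b'(w,w')\ge\frac53d'(p,w)$. Then (7.2) gives $d'(p,w)\le3\sigma$.
- Otherwise, for each $z\in N_u$, one witness $w$ has $b'(z,w)\ge\max\{b,b'(w,w')\}$. Then $d'(p,z)\ge0.4\,b$.

So $L$ misses the points of the path with $3\sigma<d'(p,N_u)<0.4\,b$, and these have total length at least $0.4\,b-3\sigma$. The same holds for $v$. The two sets of points are disjoint, because $d'(N_u,N_v)\ge b$.

Thus the path meets $L$ in length at most $0.2\,b+7\sigma$. It follows that $\operatorname{vol}L\le0.2\beta+7(\operatorname{vol}H-\beta)$, which gives (c). □

For a performed reduction with region $Z$, let $W(Z)$ be the total weight of its nodes, and put

$$R_D=S_D+U_D+\tau_D+K\Lambda_D+\eta Y_D+W(Z).$$

Each weighted node is contracted at most once. So (6.2) and Corollary 6.4 give

$$\sum_DR_D=O(\eta)Y. \tag{7.3}$$

**Proposition 7.4.** *There is an absolute constant $c_0>0$ such that every performed reduction satisfies (4.2) with a price of at most $p_D-c_0Y_D+O(R_D)$.*

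*Proof.* We work in the graph in which the reduction is performed, and omit the subscript $D$. Take a minimum spanning tree of $(D,d_Z)$, of length $m\le p$. Let $\ell_0$ be the maximum of $2\tau$ and the length of its longest edge. For a moat reduction, $\ell_0=2\tau$. For a cut reduction, (4.4) gives $m\le2Y+2v(Z)$, whence $\ell_0\le2K\Lambda$.

Form a graph $H$ with terminal set $D$ as follows.

- Contract the complement of $Z$, if nonempty, to a node $o$, and give every port length $\ell_0$.
- At every end of an edge at a node $v\in Z$, insert extra length $W(v)$.
- Add the edges of the spanning tree as *auxiliary* edges of width zero.

A weighted node has incident width at most 2, so $\operatorname{vol}H=Y+O(R)$. Apply Lemma 7.1 and put $\Delta=m-\operatorname{mst}'$.

By part (a) of the lemma, $H$ has a tree containing $D$ of length at most $m-\Delta/4$. Delete $o$ and reconnect the pieces by auxiliary edges, which does not increase the length.

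Now build a connected subgraph of $Z$ by adding the pieces of this tree one after another. The inserted lengths pay for the node weights on ordinary edges, and Lemma 4.1(a) handles the auxiliary edges. So $D$ can be connected in $Z$ at charge at most $m-\Delta/4$. Attaching ports by Lemma 4.1(a), we see that the price $m-\Delta/4+2\tau$ satisfies (4.2).

It remains to prove that

$$Y=O(R+\Delta). \tag{7.5}$$

Call a nonnegative function of $t$ *small* if its integral over $[0,\tau]$ is $O(R+\Delta)$.

*Step 1: The balls overlap.* The $d'$-clusters, which we call *new*, are unions of the original, *old*, clusters. Let $a'(t)$ and $a(t)$ be their numbers. By (3.1), $a-a'$ is small. So the number of new clusters that are closed or are not old clusters is small.

Apply Theorem 3.3 in $H$ to the new clusters. Every open cluster is left by paths of total width at least one. Hence $\beta\ge Y-O(R+\Delta)$, and

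$$\operatorname{vol}H-\beta=O(R+\Delta). \tag{7.6}$$

The ball $B_C$ contains no terminal outside $C$, so $\partial B_C\ge1$ if $C$ is open. Put $e_C=|\partial B_C-1|$. By Lemma 7.1(c), $\sum_Ce_C$ is small.

Let $I_{CC'}$ be the width of the ports of $B_C$ located in $B_{C'}$. A port common to both balls is counted in only one of $I_{CC'}$ and $I_{C'C}$. By Lemma 7.1(b),

$$\sum I_{CC'}=\sum\partial B_C-\partial\Bigl(\bigcup B_C\Bigr).$$

The last term has integral at most $\operatorname{vol}H/\lambda$. Therefore

$$\int_0^\tau\sum I_{CC'}\,dt\ge Y/6-O(R+\Delta). \tag{7.7}$$

*Step 2: Almost all overlap is between mates.* Two open clusters are *mates* if their union is closed. A cluster has at most one mate. An ordered pair $(C,C')$ of open clusters is *free* if some demand joins $C$ to a cluster other than $C$ and $C'$.

Order the clusters at random, and select those that have a demand to a later cluster. Lemma 3.2 applies to the selected balls. For a free pair, with probability at least $1/8$ both clusters are selected and $C'$ precedes $C$. Hence the sum of $I_{CC'}$ over free pairs is at most $8\sum e_C$, and is small. The sum over pairs with $C$ closed is also small.

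For open $C$, let $\mathcal J$ consist of the clusters $C'\neq C$ such that $(C,C')$ is neither free nor a pair of mates. For each of these, either $C'$ is closed or $(C',C)$ is free. The region $B_C\setminus\bigcup_{\mathcal J}B_{C'}$ is open, and its cut inequality gives

$$\sum_{\mathcal J}I_{CC'}\le e_C+\sum_{\mathcal J}I_{C'C}.$$

So the sum of $I_{CC'}$ over all pairs other than mates is small.

*Step 3: The overlap of one pair of mates.* For mates $C,C'$ at time $t$, we have

$$I_{CC'}+I_{C'C}\le2+e_C+e_{C'}-\partial(B_C\cup B_{C'}). \tag{7.8}$$

Put $s=t/\lambda$. Call the pair *regular* if $C$ and $C'$ are old clusters and together contain at most $K$ old clusters of time $s$, whose moats have total port width at most $2K$. The number of irregular pairs is small, since $R\ge S+Y/K$.

For a regular pair, let $Z'$ consist of these moats of time $s$ and the points of $Z$ in $B_C\cup B_{C'}$. The balls do not reach $o$. So every point of $Z'$ is within distance $\lambda t<2s$ of a terminal inside $Z'$, and $Z'$ is based at time $s$.

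By Lemma 4.5 and (5.5), $\partial Z'\ge1/2$. Thus $\partial(B_C\cup B_{C'})$ is at least $1/2$ minus the width of the *stray* ports, meaning the ports of these moats located outside both balls.

We show that the total stray width is small. The location $p$ of a stray port has $h(p)=s$ and $d_H(p,D)>\lambda h(p)$. Indeed, a terminal within $d_H$-distance $\lambda s=t$ of $p$ would belong to $C\cup C'$.

Consider a path of the packing in Step 1, with ends $u,v$ and length $b'(u,v)+\sigma$. If it passes through $o$, its length is at least $2\ell_0\ge2b'(u,v)$, and hence at most $2\sigma$.

Otherwise let $p$ be a stray location on it, at distance $y$ along the path from the nearer end. The ultrametric inequality, applied through a terminal nearest to $p$, gives $h(p)\ge y-\sigma$. As $d_H(p,D)\le y$, we get $y<6\sigma$.

So stray locations occupy length at most $12\sigma$ on each path. By (7.6), their volume is $O(R+\Delta)$, as required.

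Consequently, up to a small total error, each pair of mates contributes at most $3/2$ in (7.8).

*Step 4: The number of pairs.* Mates whose balls meet at time $t$ lie in one new cluster at time $\lambda t$. If that cluster contains $j$ such pairs, it contains at least $2j$ new clusters of time $t$, and at least $2j+1$ if it is open.

Hence twice the number of these pairs is at most $a'(t)$ minus the number of open new clusters at time $\lambda t$. The number of pairs therefore has integral at most

$$\tfrac12(1-1/\lambda)Y+O(R+\Delta)=Y/12+O(R+\Delta).$$

By Steps 2 and 3, the left side of (7.7) is at most $Y/8+O(R+\Delta)$. Since $1/8<1/6$, (7.5) follows. □

*Proof of Theorem 2.2.* Replacing the prices by those of Proposition 7.4 does not change the sequence of reduced graphs. By (6.2) and (7.3),

$$\mathrm{OPT}\le2X+2\varphi Y-c_0Y+O(\eta)Y\le2X-\tfrac12c_0Y\le\bigl(2-\tfrac14c_0\bigr)X .$$

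As $\varepsilon<c_0/4$, this contradicts the assumption $\mathrm{OPT}>(2-\varepsilon)X$. □
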